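# Autoregressive batch size selection for reversible MCMC: one-sided error and a sharp run length threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the autoregressive approximation used to choose batch sizes and report effective sample sizes in Markov chain Monte Carlo. For reversible chains, population fits of odd order are increasing lower bounds for the asymptotic variance. For positive chains, the partial autocorrelations from lag two onward are completely monotone, and no population fit overstates the optimal batch size. We then determine what the fit estimates when Akaike's criterion chooses its order and the chain moves diffusively with a large relaxation time $\tau$. Unless a first order fit is already asymptotically exact, consistency holds if and only if the run length dominates $\tau^2$ and the largest permitted order dominates $\tau$. A different choice of order succeeds with run length $\tau^{1+\epsilon}$. Vector autoregressive and random walk Metropolis examples show that the variance can be understated by an arbitrarily large factor.

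## 1 Introduction

Standard errors in Markov chain Monte Carlo (MCMC) require an estimate of the variance in the Markov chain central limit theorem. Let $\{X_t\}_{t\in\mathbb Z}$ be a stationary chain with invariant distribution $F$ and Markov operator $P$. Let $Y_t=g(X_t)$ be one real component of the output, with autocovariances $\gamma(k)$, and define
$$
\Sigma=\sum_{k\in\mathbb Z}\gamma(k),\qquad \Gamma=-2\sum_{k\ge1}k\gamma(k),\qquad \kappa=-\Gamma/\Sigma .
$$
For a run of length $n$, the mean squared error optimal batch size for batch means is $b_{opt}=(\kappa^2n)^{1/3}$. Overlapping the batches multiplies it by $(3/2)^{1/3}$.

Liu, Vats and Flegal (2022) estimate $\Sigma$ and $\Gamma$ by the corresponding quantities of an autoregression of order $m$. They fit it by the Yule–Walker equations and choose $m$ by Akaike's information criterion (AIC). The same AR($m$)-fit gives the effective sample size in `coda` (Plummer et al., 2006), and it was the most accurate method in the comparison of Thompson (2010). MCMC output is rarely a finite autoregression, but the chain is very often reversible. We ask whether reversibility forces the error of the fit in one direction, and how long the pilot run must be to remove that error.

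First, we show that the approximation error has a sign. Geyer (1992) observed that $\gamma(2k)+\gamma(2k+1)\ge0$ for reversible chains. We prove the same inequality for partial autocorrelations, and show that population fits of odd order bound $\Sigma$ and $\kappa$ from below. For positive chains, this is true at every order.

Second, we consider positive chains with relaxation time $\tau\to\infty$ and steps of size $\tau^{-1/2}$. The part of $\Sigma$ missed by an AR(1)-fit is then spread over about $\tau$ partial autocorrelations of size $1/\tau$. Each contributes about $n/\tau^2$ to the fit term of AIC and incurs a fixed penalty. This produces a transition at $n\asymp\tau^2$, that is, when the effective sample size is of order $\sqrt n$. Our main result, Theorem 3, identifies what is estimated below, at and above the transition. The chain need not be Gaussian or linear.

Autoregressive approximation has been studied at length for a fixed process. Berk (1974) proves consistency of the spectral estimate for deterministic orders. Shibata (1980, 1981) and Ing and Wei (2005) prove efficiency properties of AIC, and Kuersteiner (2005) treats data-dependent orders. With $\tau$ fixed, the transition is not visible. Ng and Perron (2001) found a related phenomenon: information criteria select too few lags in unit root regressions with a nearly cancelling moving average root.

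The moment structure of reversible autocovariances is used for estimation by Berg and Song (2023). Inoue (2000) studies the large lag behavior of partial autocorrelations under the same structure with positive spectrum, there called reflection positivity. Our Theorem 2 is deduced from a series of Bingham, Inoue and Kasahara (2012).

Section 2 treats the population fit, and Section 3 treats order selection. Section 4 gives two examples and Section 5 a discussion. The appendices contain the proofs of the general results.

## 2 The AR($m$)-fit for reversible chains

The procedures are equivariant under affine changes of $g$, so we take $\mathrm E Y_t=0$ and $\gamma(0)=1$. Reversibility gives
$$
\gamma(k)=\int\lambda^{|k|}\,\mu(d\lambda)
$$
for a probability measure $\mu$. We assume throughout that $\mu$ has compact support in $(-1,1)$, as it does under geometric ergodicity. Then $f(\theta)=\sum_k\gamma(k)e^{ik\theta}$ is positive.

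For real polynomials $R=\sum R_iz^i$ and $R'=\sum R'_jz^j$, let $Q(R,R')=\sum R_iR'_j\gamma(i-j)$ and $Q(R)=Q(R,R)$. The Yule–Walker polynomial $A_m$ minimizes $Q(A)$ subject to $A(0)=1$ and $\deg A\le m$. Write $\sigma_m^2=Q(A_m)$. The partial autocorrelations $\alpha_m$ satisfy the Levinson recursion
$$
A_m(z)=A_{m-1}(z)-\alpha_mz^mA_{m-1}(1/z),\qquad \sigma_m^2=\sigma_{m-1}^2(1-\alpha_m^2). \tag{1}
$$
The fitted model has spectral density $f_m(\theta)=\sigma_m^2/|A_m(e^{i\theta})|^2$ and reproduces $\gamma(0),\dots,\gamma(m)$. Denote its exact values of $\Sigma$ and $\kappa$ by $\Sigma_m$ and $\kappa_m$. The first identity below is classical, and neither requires reversibility.

**Lemma 1.** *For any positive definite autocovariance sequence,*
$$
\Sigma_m=\gamma(0)\prod_{k=1}^m\frac{1+\alpha_k}{1-\alpha_k},\qquad \kappa_m=\sum_{j=0}^{m-1}\sinh\log\frac{\Sigma_m}{\Sigma_j}.
$$

### 2.1 General reversible chains

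**Theorem 1.** *For every $k\ge1$, $\alpha_{2k}\ge0$ and $|\alpha_{2k+1}|\le\alpha_{2k}/(1+\alpha_{2k})$. Moreover,*
$$
\Sigma_1\le\Sigma_3\le\Sigma_5\le\dots\le\Sigma,\qquad\text{and}\qquad \kappa_m\le\kappa\ \text{ for odd }m .
$$

The bound $\Sigma_1\le\Sigma$ is the familiar application of Jensen's inequality to $\Sigma=\int(1+\lambda)/(1-\lambda)\,d\mu$. The restriction to odd orders is necessary. If $\mu$ has equal masses at $0$ and $-1/2$, then $\Sigma_2=24/35>2/3=\Sigma$.

### 2.2 Positive chains

Many samplers have a positive operator, including random walk Metropolis with Gaussian proposals (Baxendale, 2005, Lemma 3.1).

**Theorem 2.** *Suppose $\mu$ is supported on $[0,\lambda_*]$ with $\lambda_*<1$. There is a finite positive measure $\nu$ on $[0,\lambda_*]$ such that*
$$
\alpha_k=\int t^{k-2}\,\nu(dt),\qquad k\ge2 .
$$
*Consequently $\Sigma_m\uparrow\Sigma$, $\kappa_m\uparrow\kappa$, and*
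$$
0\le\kappa_m\le\frac{\Sigma_m}{\Sigma}\,\kappa,\qquad \frac{\Sigma_m}{\Sigma}\le\frac{f(\theta)}{f_m(\theta)}\le\frac{\Sigma}{\Sigma_m}\quad\text{for all }\theta. \tag{2}
$$

Thus the batch size from the population fit is at most $(\Sigma_m/\Sigma)^{2/3}b_{opt}$. Also, the error in $\log f$ is largest at frequency zero, which is the frequency that determines the standard error.

## 3 Order selection in practice

Let $\hat\gamma(k)=n^{-1}\sum_{t=1}^{n-k}(Y_t-\bar Y)(Y_{t+k}-\bar Y)$, where $n$ is now the length of the run used for the fit. A hat marks a quantity computed from $\hat\gamma$. Given a maximal order $K$, let $\hat m$ minimize
$$
\mathrm{AIC}(m)=n\log\hat\sigma_m^2+2m,\qquad 0\le m\le K .
$$
Set $\hat\Sigma=\hat\Sigma_{\hat m}$ and $\hat\kappa=\hat\kappa_{\hat m}$. The estimated batch size satisfies $\hat b/b_{opt}=|\hat\kappa/\kappa|^{2/3}$, whatever the length of the final run.

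The chain, the function $g$ and the integers $\tau$ and $K$ may all depend on $n$. Write $D_t=Y_t-Y_{t-1}$.

**Assumption 1.** There are $\eta>0$ and constants $C_q$, none depending on $n$, such that

1. $n^\eta\le\tau\le n^{1-\eta}$ and $1\le K\le n^{1-\eta}$;
2. $P$ is reversible, and its spectrum on the mean zero functions in $L^2(F)$ lies in $[0,1-1/\tau]$;
3. for every $q<\infty$, $\ \|g\|_q\le C_q$, $\ \|D_1\|_q\le C_q\tau^{-1/2}$ and $\|Pg-g\|_q\le C_q\tau^{-1}$.

The last condition is the usual diffusive scaling of step size and drift. The assumption implies $\Sigma\asymp\kappa\asymp\tau$.

### 3.1 The order chosen by AIC

For $k\ge2$, let $\beta_k=\mathrm{Cov}(D_1^2,D_k^2)/(\mathrm ED_1^2)^2$. Such correlation between squared steps inflates the variance of sample autocorrelations (see Romano and Thombs, 1996). Define
$$
m_*=\max\big(\{1\}\cup\{2\le k\le K:\ n\alpha_k^2+\beta_k\ge1\}\big).
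$$

**Theorem 3.** *Under Assumption 1,*
$$
\hat\Sigma/\Sigma_{m_*}\xrightarrow{p}1\qquad\text{and}\qquad\hat\kappa/\kappa_{m_*}\xrightarrow{p}1 .
$$
*If $n=O(\tau^2)$, then also $\hat m=m_*+o_p(\tau)$.*

By Theorem 2, any error that persists in the limit is an underestimate.

**Corollary 1.** *Let Assumption 1 hold.*

*(a) If $\liminf\Sigma/\Sigma_1>1$, the following are equivalent:*

- *$\hat\Sigma/\Sigma\xrightarrow{p}1$;*
- *$\hat b/b_{opt}\xrightarrow{p}1$;*
- *$n/\tau^2\to\infty$ and $K/\tau\to\infty$.*

*(b) Suppose that $K/\tau\to0$, or that $n/\tau^2\to0$ and $\limsup\beta_2\le1$. Then $\hat\Sigma/\Sigma_1\xrightarrow{p}1$ and $\hat\kappa/\kappa_1\xrightarrow{p}1$.*

The default maximal order of the `ar` function in R is logarithmic in $n$, so it falls under (b). Part (a) shows that raising this maximum cannot restore consistency when $n=O(\tau^2)$.

### 3.2 An order based on the first lag

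The threshold $\tau^2$ comes from the selection rule. The same estimators work at much shorter run lengths if the order is a growing multiple of the AR(1) autocorrelation time.

**Corollary 2.** *Let $\tilde m=\lceil(\hat\Sigma_1/\hat\gamma(0))\log n\rceil$. Under Assumption 1, $\hat\Sigma_{\tilde m}/\Sigma\xrightarrow{p}1$ and $\hat\kappa_{\tilde m}/\kappa\xrightarrow{p}1$.*

## 4 Examples

### 4.1 Vector autoregressive example

Fix $\chi>1$. Let $X_t=\Phi X_{t-1}+\epsilon_t$ in $\mathbb R^2$, with independent standard normal errors and $\Phi=\mathrm{diag}(1-1/\tau,\,1-\chi/\tau)$. Let $g$ be the sum of the two standardized coordinates, divided by $\sqrt2$.

The eigenvalues of $P$ are products of powers of those of $\Phi$, and $\{Y_t\}$ is Gaussian. Hence conditions 2 and 3 of Assumption 1 hold, and $\beta_2=2\,\mathrm{Corr}(D_1,D_2)^2\to0$. The measure $\mu$ has equal masses at the eigenvalues of $\Phi$, so
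$$
\frac{\Sigma}{\Sigma_1}\to\frac{(1+\chi)^2}{4\chi},\qquad\tau\alpha_2\to a_0:=\frac{(\chi-1)^2}{4(\chi+1)}. \tag{3}
$$

**Proposition 1.** *Suppose condition 1 of Assumption 1 holds, $K/\tau\to\infty$ and $n/\tau^2\to c\in[0,\infty]$. Then*
$$
\frac{\hat\Sigma}{\Sigma}\xrightarrow{p}\exp\left\{-2\,\mathrm{arsinh}\frac{\min(a_0,c^{-1/2})}{\sqrt\chi}\right\}.
$$

Table 1 evaluates this limit. Since $\bar Y$ is normal with variance $(1+o(1))\Sigma/n$, the limit also determines the coverage of $\bar Y\pm1.645(\hat\Sigma/n)^{1/2}$. The true effective sample size tends to infinity in every column.

| $c$ | 0 | 0.01 | 0.1 | 1 | 10 | $\infty$ |
|---|---|---|---|---|---|---|
| $\hat\Sigma/\Sigma$ | 0.039 | 0.172 | 0.537 | 0.819 | 0.939 | 1 |
| Coverage | 0.26 | 0.50 | 0.77 | 0.86 | 0.89 | 0.90 |

*Table 1: Limiting variance ratio and coverage of nominal 90% intervals for $\chi=100$.*

### 4.2 Random walk Metropolis

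Let $F\propto e^{-U}$ on $\mathbb R^d$, with $I/\chi\preceq\nabla^2U\preceq I$. Propose $y=x+hZ$, where $Z\sim N(0,I)$, $h=\varsigma/\sqrt d$ and $\varsigma$ is fixed. Accept with probability $\pi(x,y)=\min(1,e^{U(x)-U(y)})$. The operator is positive, and its spectral gap is at least $c(\varsigma,\chi)/d$ (Andrieu et al., 2024, Theorem 1). We may therefore take $\tau\asymp d$.

Let $g(x)=u^Tx+\text{const}$ be standardized. Log-concavity bounds its moments, and the Cramér–Rao inequality gives $|u|\le1$. Clearly $|D_1|\le h|u^TZ|$. Gaussian integration by parts gives
$$
|Pg-g|(x)=h^2\big|\mathrm E\,u^T\nabla_y\pi(x,x+hZ)\big|\le h^2\,(P|u^T\nabla U|)(x).
$$
Integration by parts under $F$ gives $\mathrm E_F(u^T\nabla U)^{2j}\le(2j-1)!!$. Hence Assumption 1 holds for $d^{1+\epsilon}\le n\le d^{1/\epsilon}$ and $K\le n^{1-\epsilon}$.

Now let $F=N(0,V)$ with $V$ diagonal, $V_{11}=1$ and $V_{22}=\chi>1$. Take $g(x)=(x_1+x_2/\sqrt\chi)/\sqrt2$. The log acceptance ratio is
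$$
-hZ^TV^{-1}X_0-h^2Z^TV^{-1}Z/2 .
$$
The first two coordinates contribute $o_p(1)$. By the law of large numbers, the rest is within $o_p(1)$ of a variable that is $N(-l/2,l)$ given $(X_0,Z_1,Z_2)$, where $l=h^2\operatorname{tr}V^{-1}\le\varsigma^2$. For fixed $u$ supported on the first two coordinates, it follows that
$$
\mathrm E[(u^TZ)^2\pi\mid X_0]=|u|^2(\bar\pi+o_p(1)),
$$
where $\bar\pi$ is deterministic and bounded away from zero. Thus $\beta_2\to0$, and the lag one autocorrelations of the two coordinates satisfy $(1-\rho_1)/(1-\rho_2)\to\chi$.

Sign symmetry makes the two coordinates uncorrelated at all lags. Applying $\Sigma_1\le\Sigma$ to each coordinate gives, for $g$,
$$
\liminf\Sigma/\Sigma_1\ge(1+\chi)^2/(4\chi)>1 .
$$
By Corollary 1, when $K/d\to\infty$ the AIC fit is consistent exactly when $n/d^2\to\infty$. When $n/d^2\to0$, it overstates the effective sample size by a factor asymptotically at least $(1+\chi)^2/(4\chi)$. The order $\tilde m$ is consistent already for $n=d^{1+\epsilon}$.

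## 5 Discussion

The two uses of the AR($m$)-fit are affected differently. As a pilot for batch means, it loses a constant factor in the batch size, but $\hat b/\tau$ still diverges. As a direct estimator of $\Sigma$, it passes its whole error to the standard error and the effective sample size. This supports its use as a pilot, as Liu et al. (2022) propose, more than its use as a final estimator.

Theorem 3 concerns one component of a stationary, positive, diffusive chain. It does not cover functions with a substantial fast component, or samplers that move a coordinate by rare large jumps. Corollary 2 has the same scope, since it relies on $\Sigma_1\asymp\tau$. Theorems 1 and 2 need no diffusive scaling.

## Appendix A: Proofs of Lemma 1 and Theorems 1 and 2

Take $\gamma(0)=1$. Define $s_0$ by
$$
1+2\sum_{k\ge1}\gamma(k)z^k=\frac{1+zs_0(z)}{1-zs_0(z)},
$$
and run the Schur algorithm
$$
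zs_{j+1}(z)=\frac{s_j(z)-s_j(0)}{1-s_j(0)s_j(z)}. \tag{4}
$$
Each $s_j$ is analytic with $|s_j|<1$ in the unit disc. Geronimus' theorem states that $s_j(0)=\alpha_{j+1}$ (Simon, 2005, Section 3.1). With $\Psi_j=(1+zs_j)/(1-zs_j)$, equation (4) becomes
$$
\frac{1+s_j}{1-s_j}=\frac{1+\alpha_{j+1}}{1-\alpha_{j+1}}\,\Psi_{j+1}.
$$

Suppose $\gamma$ decays geometrically and $\Sigma>0$. By induction, each $s_j$ is analytic near $1$ with $|s_j(1)|<1$. At $z=1$ we have $(\log\Psi_j)'=2(s_j+s_j')/(1-s_j^2)$ and $(\log\Psi_{j+1})'=2s_j'/(1-s_j^2)$. Therefore
$$
\Psi_j(1)=\frac{1+\alpha_{j+1}}{1-\alpha_{j+1}}\Psi_{j+1}(1),\qquad(\log\Psi_j)'(1)=\sinh\log\Psi_j(1)+(\log\Psi_{j+1})'(1). \tag{5}
$$
The initial values are $\Psi_0(1)=\Sigma$ and $(\log\Psi_0)'(1)=\kappa$.

**Proof of Lemma 1.** Apply (5) to the fitted model. Its partial autocorrelations are $\alpha_1,\dots,\alpha_m,0,0,\dots$, so its $\Psi_m$ is identically $1$. ∎

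For the chain itself, (5) now gives
$$
\Sigma=\Sigma_m\Psi_m(1),\qquad\kappa=\sum_{j<m}\sinh\log\frac{\Sigma}{\Sigma_j}+(\log\Psi_m)'(1). \tag{6}
$$

**Proof of Theorem 1.** Let $\mathcal P$ be the class of functions that are analytic off $(-\infty,-1]\cup[1,\infty)$, are real on $(-1,1)$, and have nonnegative imaginary part in the upper half plane. We use two standard facts.

First, a member of $\mathcal P$ that vanishes at $0$ equals $\alpha zG(z)$, where $\alpha\ge0$ and $G(z)=\int(1-\lambda z)^{-1}\omega(d\lambda)$ for a probability measure $\omega$ on $[-1,1]$ (Bhatia, 1997, Section V.4).

Second, any such $G$ equals $1/(1-zh)$ with $h\in\mathcal P$ and $h(0)=\int\lambda\,d\omega$. To see this, put $w=1/z$ and $C=\int(w-\lambda)^{-1}d\omega$, so that $h=w-1/C$. For $\operatorname{Im}z>0$, Cauchy–Schwarz gives $\operatorname{Im}C\ge-|C|^2\operatorname{Im}w$. Hence $\operatorname{Im}h\ge0$.

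The second fact with $\omega=\mu$ shows that $s_0\in\mathcal P$. Suppose $s_j\in\mathcal P$. The Möbius map in (4) preserves the upper half plane and has no pole in $[-1,1]$, so $zs_{j+1}\in\mathcal P$. Thus
$$
s_{j+1}=\alpha G=\frac{\alpha}{1-zh},\qquad \alpha=\alpha_{j+2}\ge0 .
$$
If $\alpha=0$, all later iterates vanish. Otherwise (4) gives
$$
s_{j+2}=\frac{\alpha h}{1-\alpha^2-zh},\qquad\text{and}\qquad\operatorname{Im}\big[h\,\overline{(1-\alpha^2-zh)}\big]=(1-\alpha^2)\operatorname{Im}h+|h|^2\operatorname{Im}z .
$$
In the upper half plane the last expression is positive unless $h=0$. So the denominator does not vanish there, and $s_{j+2}\in\mathcal P$. By induction, these representations hold for all even $j$.

For $-1<x<1$, Jensen's inequality gives $1>\alpha G(x)\ge\alpha/(1-h(0)x)$. Hence $|h(0)|\le1-\alpha$, and
$$
|\alpha_{j+3}|=\frac{\alpha|h(0)|}{1-\alpha^2}\le\frac{\alpha}{1+\alpha}.
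$$
By Lemma 1, $\Sigma_m$ is nondecreasing along odd $m$.

For odd $m$, the function $zs_m(z)=\alpha zG(z)$ is nonnegative and nondecreasing on $[0,1)$. Thus $\Psi_m(1)\ge1$ and $(\log\Psi_m)'(1)\ge0$. Now (6) and Lemma 1 give $\Sigma\ge\Sigma_m$ and $\kappa\ge\kappa_m$. ∎

**Proof of Theorem 2.** We use Theorem 2.1 and Remark 1 of Bingham et al. (2012). Suppose $f$ is proportional to $|H|^2$, where $H$ and $1/H$ have real, absolutely summable Taylor coefficients. Let $-p_k$ be the $k$th Fourier coefficient of $\bar H/H$. Then, for $k\ge2$,
$$
\alpha_k=p_k+\sum_{l=3,5,\dots}\ \sum_{v_1,\dots,v_{l-1}\ge0}p_{k+v_1}\,p_{k+1+v_1+v_2}\cdots p_{k+1+v_{l-2}+v_{l-1}}\,p_{k+1+v_{l-1}}. \tag{7}
$$

First let $\mu$ have finitely many atoms $0<\lambda_1<\dots<\lambda_d\le\lambda_*$. As a function of $x=z+1/z$, where $z=e^{i\theta}$, the density $f$ is a positive combination of the terms $1/(\lambda_i+1/\lambda_i-x)$. Its $d-1$ zeros therefore interlace its poles, and we may take
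$$
H(z)=\frac{\prod_{j<d}(1-t_jz)}{\prod_{i\le d}(1-\lambda_iz)},\qquad\lambda_j<t_j<\lambda_{j+1}.
$$
Write $B_\lambda(z)=(z-\lambda)/(1-\lambda z)$. For $k\ge2$, the residue theorem gives
$$
p_k=-\frac1{2\pi i}\oint z^{k-2}\frac{\prod_iB_{\lambda_i}(z)}{\prod_jB_{t_j}(z)}\,dz=\sum_j\omega_jt_j^{k-2},\qquad\omega_j=-(1-t_j^2)\frac{\prod_iB_{\lambda_i}(t_j)}{\prod_{l\ne j}B_{t_l}(t_j)} .
$$
In the last fraction, the numerator has $d-j$ negative factors and the denominator has $d-j-1$. Hence $\omega_j>0$.

After substitution in (7), each term is $(t_{j_1}\cdots t_{j_l})^{k-2}$ times a positive weight that does not depend on $k$. These weights define $\nu$, whose total mass is $\alpha_2\le1$.

A general $\mu$ is either the point mass at $0$, which is trivial, or a weak limit of such measures. Each $\alpha_k$ is continuous in $\gamma(1),\dots,\gamma(k)$, so any weak limit point of the measures $\nu$ gives the representation.

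In particular, $0\le\alpha_k=O(\lambda_*^k)$. By (1), $A_m$ converges uniformly on a disc of radius greater than $1$, and $|A_m|\ge\prod_k(1-\alpha_k)>0$ on the unit circle. Thus $\sigma_m^2/(A_m(z)A_m(1/z))$ converges uniformly on an annulus around the circle. The limit has Fourier coefficients $\gamma$. Hence $f_m\to f$ and $\kappa_m\to\kappa$, and Lemma 1 gives monotonicity.

The first bound in (2) follows from Lemma 1 and the inequality $\sinh(x+y)\ge e^y\sinh x$ for $y\ge0$. For the second, (1) places $f_k/f_{k-1}$ between $(1-\alpha_k)/(1+\alpha_k)$ and its reciprocal. Multiply over $k>m$. ∎

## Appendix B: Preliminaries

Assumption 1 is in force from here on. Put $\delta=1/\tau$, $\rho=\gamma(1)$ and $\varepsilon=n^{-\eta/2}$. Each of $\sqrt\delta$, $\sqrt{\tau/n}$ and $\sqrt{K/n}$ is at most $\varepsilon$.

We use two kinds of bound, both uniform in all indices.

- $Z\lesssim c$ means $\|Z\|_q\le C'_qc$ for every $q<\infty$.
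- $Z\prec c$ means that for all $\zeta,L>0$, $\Pr(|Z|>n^\zeta c)\le n^{-L}$ for large $n$.

The first implies the second. By a union bound, the second holds simultaneously over polynomially many indices.

### B.1 Deterministic bounds

Let $a=Pg-g$. We have $\delta\le1-\rho=\mathrm ED_1^2/2\lesssim\delta$ and $\int(1-\lambda)^2d\mu=\|a\|_2^2\lesssim\delta^2$. Thus $\sigma_1^2\asymp\delta$ and $\alpha_2=\sigma_1^{-2}\int(\lambda-\rho)^2d\mu\lesssim\delta$. For $k\ge2$ and $m\ge1$, Theorem 2 gives
$$
\alpha_{k+1}\le e^{-\delta}\alpha_k,\qquad e_m:=\log\frac{\Sigma}{\Sigma_m}\lesssim\tau\alpha_{m+1}\lesssim e^{-\delta m}, \tag{8}
$$
$$
\Sigma_m\asymp\kappa_m\asymp\tau,\qquad f(\theta)\asymp f_m(\theta)\asymp\frac{\delta}{\delta^2+\theta^2}\quad(|\theta|\le\pi). \tag{9}
$$

Let $1\le m\le m'\le\infty$ and $y=e_m-e_{m'}$, with $e_\infty=0$ and $\kappa_\infty=\kappa$. In Lemma 1, passing from $m$ to $m'$ changes the term $j=0$ by $O(\tau y)$. It changes the term $j\ge1$ by $O(\min(y,e_j))=O(\sqrt{ye_j})$. Hence
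$$
0\le\kappa_{m'}/\kappa_m-1\lesssim\sqrt{e_m-e_{m'}}. \tag{10}
$$

Let $v(x)=\mathrm E[D_1^2\mid X_0=x]/\mathrm ED_1^2$. Reversibility gives $\beta_k=\langle v-1,P^{k-2}(v-1)\rangle$. Therefore
$$
0\le\beta_{k+1}\le e^{-\delta}\beta_k,\qquad\beta_2\lesssim1. \tag{11}
$$

### B.2 Moment bounds

We use a forward and backward decomposition in the manner of Lyons and Zheng (1988):
$$
D_t=M_t+a(X_{t-1})=M_t'-a(X_t).
$$
Here $\mathrm E[M_t\mid X_s,\,s<t]=0$ and, by reversibility, $\mathrm E[M_t'\mid X_s,\,s\ge t]=0$. Both $M_t$ and $M'_t$ are $\lesssim\sqrt\delta$. For forward or reversed martingale differences and $q\ge2$, Burkholder's inequality gives
$$
\Big\|\sum Z_t\Big\|_q\le C'_q\Big(\sum\|Z_t\|_q^2\Big)^{1/2}. \tag{12}
$$

**Lemma 2.** *Let $J$ be an interval of at most $L$ integers, and let $L\ge N\ge\tau$. Then $\sum_{t\in J}(H_t-\mathrm EH_t)\lesssim\sqrt{LN}$ in each of the following cases.*

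1. *$H_t\lesssim1$ is a function of $X_{t-N},\dots,X_t$.*
2. *$N=\tau$ and $H_t=g_1(X_t)g_2(X_{t-k})$, where $g_1,g_2\lesssim1$, $\mathrm E_Fg_1=0$ and $k\ge0$ is arbitrary.*

*Proof.* Interpolating $P^i-\mathrm E_F$ between $L^2$ and $L^\infty$ bounds its $L^q$ norm by $2e^{-2i\delta/q}$. Let $\mathcal F_t=\sigma(X_s:s\le t)$. In both cases,
$$
\|\mathrm E[H_t\mid\mathcal F_{t-i}]-\mathrm EH_t\|_q\le C_q'e^{-i/(qN)} .
$$
In case 2, this holds because the conditional expectation is $g_2(X_{t-k})P^ig_1(X_{t-i})$ for $i\le k$, and $P^{i-k}(g_2P^kg_1)(X_{t-i})$ for $i>k$.

Write $H_t-\mathrm EH_t$ as the sum over $j\ge0$ of $\mathrm E[H_t\mid\mathcal F_{t-jN}]-\mathrm E[H_t\mid\mathcal F_{t-(j+1)N}]$. For fixed $j$ and $t$ in one residue class modulo $N$, these are at most $2L/N$ martingale differences. Apply (12), then sum over $j$ and over the $N$ classes. ∎

In particular, $\bar Y\lesssim\sqrt{\tau/n}$. Below, $\tilde Y_t=(Y_t-\bar Y)1\{1\le t\le n\}$, so that $\hat\gamma(k)=n^{-1}\sum_{t\in\mathbb Z}\tilde Y_t\tilde Y_{t-k}$.

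### B.3 Fits of deterministic order

**Lemma 3.** *Let $\tau\le N\le n^{1-\eta/2}$. Then*
$$
\sup_{R\ne0,\ \deg R\le N}\left|\frac{\hat Q(R)}{Q(R)}-1\right|\prec\sqrt{N/n},\qquad\max_{0\le m\le N}\left|\frac{\hat\Sigma_m}{\Sigma_m}-1\right|\prec\sqrt{N/n}.
$$
*Moreover, $\hat\kappa_m/\kappa_m-1\prec\varepsilon$ for $1\le m\le\tau\log^2n$.*

*Proof. Step 1: the Bartlett estimate.* We have $Y_t-\rho Y_{t-1}=M_t+(a+(1-\rho)g)(X_{t-1})$, and the last term is centered and $\lesssim\delta$. For an interval $J$ of length at most $N$, Lemma 2 and (12) give
$$
(1-\rho e^{i\theta})\sum_{t\in J}e^{it\theta}Y_t\lesssim\sqrt{N\delta}+\delta\sqrt{N\tau}+1\lesssim\sqrt{N\delta}.
$$
By (9), $\sum_Je^{it\theta}Y_t\lesssim\sqrt{Nf(\theta)}$. Also,
$$
\bar Y\sum_Je^{it\theta}\lesssim\sqrt{\tau/n}\,\min(N,|\theta|^{-1})\lesssim\sqrt{N/n}\,\sqrt{Nf(\theta)} .
$$

Write the Bartlett estimate in overlapping batch form,
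$$
\hat I_N(\theta)=\sum_{|k|<N}\Big(1-\frac{|k|}N\Big)\hat\gamma(k)e^{ik\theta}=\frac1{nN}\sum_{t\in\mathbb Z}\Big|\sum_{t-N<s\le t}e^{is\theta}\tilde Y_s\Big|^2,
$$
and let $I_N$ be the first sum with $\gamma$ in place of $\hat\gamma$. Removing the centering costs $\lesssim\sqrt{N/n}\,f(\theta)$. The fewer than $2N$ incomplete batches contribute $\lesssim(N/n)f(\theta)$. Each complete uncentered batch has mean square $NI_N(\theta)$. Lemma 2 applied to these batches gives
$$
\hat I_N(\theta)-I_N(\theta)\lesssim\sqrt{N/n}\,f(\theta).
$$

The function $T=|1-\rho e^{i\theta}|^2(\hat I_N-I_N)$ is a trigonometric polynomial of degree at most $N$. Nikolskii's inequality gives $\|T\|_\infty^q\le C_q'N\int|T|^q$. Taking expectations with $q$ large yields $\|(\hat I_N-I_N)/f\|_\infty\prec\sqrt{N/n}$.

*Step 2: a flat-top correction.* Following Politis and Romano (1995), define $u$ by
$$
fu=2(\hat I_{2N}-I_{2N})-(\hat I_N-I_N).
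$$
Then $\|u\|_\infty\prec\sqrt{N/n}$, and $f(1+u)$ has Fourier coefficients $\hat\gamma(k)$ for $|k|\le N$. This proves the first claim. It also gives $\hat\sigma_m^2/\sigma_m^2-1\prec\sqrt{N/n}$.

*Step 3: evaluation at frequency zero.* We use a projection argument of a kind familiar for orthogonal polynomials (see Denisov and Rush, 2017). For $1\le m\le N$, let $\Pi$ be the orthogonal projection of $L^2(f\,d\theta/2\pi)$ onto $V_m=\mathrm{span}(z,\dots,z^m)$. The normal equations are $\Pi A_m=0$ and $\Pi[(1+u)\hat A_m]=0$. Hence
$$
\hat A_m-A_m=-\Pi[u\hat A_m].
$$

The orthonormal polynomials $\varphi_j(z)=z^jA_j(1/z)/\sigma_j$ satisfy $|\varphi_j|^2=1/f_j$ on the circle. The kernel of $\Pi$ has modulus $|\sum_{j<m}\varphi_j(z)\overline{\varphi_j(z')}|$, where $z=e^{i\theta}$ and $z'=e^{i\theta'}$. By the Christoffel–Darboux formula (Simon, 2005, Section 2.2), this is at most $2|\varphi_m(z)\varphi_m(z')|/|z-z'|$.

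By (9) and $f/f_0\lesssim\tau$, the kernel times $\sqrt{f(\theta)f(\theta')}$ is therefore $O(\min(m+\tau,|z-z'|^{-1}))$. So $\Pi$ has operator norm $O(\log n)$ for the norm $\|R\|_*=\sup\sqrt f\,|R|$.

Since $\|A_m\|_*\lesssim\sigma_m$, we obtain $\|\hat A_m-A_m\|_*\prec\sigma_m\sqrt{N/n}$. Also $\sqrt{f(0)}\,A_m(1)\ge\sigma_m$. Thus $\hat A_m(1)/A_m(1)-1\prec\sqrt{N/n}$, which proves the second claim.

Finally, take $N=\lceil\tau\log^2n\rceil$. Lemma 1 gives
$$
\hat\kappa_m-\kappa_m\prec\varepsilon\sum_{j<m}\Sigma_m/\Sigma_j\lesssim\varepsilon(\tau+m),
$$
and $\kappa_m\asymp\tau$. ∎

### B.4 Sample covariances of the increments

**Lemma 4.** *Let $\Delta=\hat Q-Q$. For $0\le j,k\le K$,*
$$
\Delta(z^j,z^k)\lesssim\sqrt{\tau/n},\qquad\Delta(z^j,z^k(1-z))\lesssim\sqrt{\delta/n}.
$$
*For $1\le k\le K$,*
$$
\Delta(1-z,z^k(1-z))-\frac1n\sum_{t=1}^nM_tM_{t-k}\lesssim\frac{\varepsilon\delta}{\sqrt n}.
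$$

*Proof.* For the first bound, centering costs $\lesssim\tau/n$. The missing terms at lag $i$ have total mean $i\gamma(i)/n\le\tau/n$. Lemma 2 bounds the fluctuation.

For the other bounds, note that $\tilde D_t=\tilde Y_t-\tilde Y_{t-1}$ equals $D_t$ for $2\le t\le n$. It is $\lesssim1$ for $t=1$ and $t=n+1$, and zero otherwise.

The second bound concerns $n^{-1}\sum_t\tilde Y_{t+i}\tilde D_t$ with $i=k-j$. The two boundary terms are $\lesssim1/n$. So is the centering term, which telescopes. The means of the $O(|i|+1)$ missing terms also contribute $O(1/n)$, since $|\mathrm EY_{t+i}D_t|\lesssim\delta e^{-\delta|i|}$.

In the remaining sum of $Y_{t+i}D_t$, use the forward decomposition if $i<0$ and the backward one if $i\ge0$. The martingale part is $\lesssim\sqrt{n\delta}$. By Lemma 2, the other part deviates from its mean by $\lesssim\delta\sqrt{n\tau}=\sqrt{n\delta}$.

The third bound concerns $n^{-1}\sum_t\tilde D_t\tilde D_{t-k}$. Its two boundary terms are $\lesssim\sqrt\delta/n$. For $k+2\le t\le n$,
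$$
D_tD_{t-k}=M_tM_{t-k}+M_ta(X_{t-k-1})+a(X_{t-1})M'_{t-k}-a(X_{t-1})a(X_{t-k}).
$$
The second term is a forward martingale difference and the third is a reversed one. Their sums are $\lesssim\delta^{3/2}\sqrt n$. By Lemma 2, so is the centered sum of the fourth term.

The missing means contribute $O(\delta/n)$, because $|\mathrm ED_tD_{t-k}|\lesssim\delta^2e^{-\delta k}$. Adding the terms $M_tM_{t-k}$ for $1\le t\le k+1$ costs $\lesssim\delta\sqrt k/n$. Every error in the normalized sum is thus $\lesssim\varepsilon\delta/\sqrt n$. ∎

**Lemma 5.** *Let $\xi_t=M_t/\sigma_1$. For $1\le m\le K$, let $W_t=(\xi_{t-1},\dots,\xi_{t-m})^T$ and $r=n^{-1}\sum_{t=1}^n\xi_tW_t$. Then $c^Tr\lesssim|c|/\sqrt n$ for deterministic $c$, and*
$$
n|r|^2-\sum_{k=2}^m(1+\beta_k)\lesssim\varepsilon(m+\tau).
$$

*Proof.* Two applications of (12) give the first claim. For the second, let $S_t=\sum_{s=1}^t\xi_sW_s$, with $S_t=0$ for $t\le0$. Then
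$$
n|r|^2=\frac1n\sum_{t=1}^n\xi_t^2|W_t|^2+\frac2n\sum_{t=1}^n\xi_tW_t^TS_{t-1}.
$$

Since $\xi_t-D_t/\|D_1\|_2\lesssim\sqrt\delta$, the first term has mean $\sum_{k=1}^m(1+\beta_{k+1})+O(m\sqrt\delta)$. By Lemma 2, its fluctuation is $\lesssim m\sqrt{(m+\tau)/n}$.

For the second term, (12) gives $W_t^TS_{t-m-1}\lesssim\sqrt{mn}$, because $S_{t-m-1}$ is $\mathcal F_{t-m-1}$-measurable. Each coordinate of $S_{t-1}-S_{t-m-1}$ is $\lesssim\sqrt m$, so $W_t^T(S_{t-1}-S_{t-m-1})\lesssim m^{3/2}$. One more use of (12) bounds the second term by $\sqrt m+m\sqrt{m/n}$. Finally, $1\le\sqrt m\le\sqrt\delta\,(m+\tau)$. ∎

## Appendix C: Proof of Theorem 3 and its consequences

**Lemma 6.** *Let $1\le\ell\le K$ be deterministic with $n\sum_{k>\ell}\alpha_k^2=O(\tau)$. For $\ell\le m\le K$,*
$$
n\log\frac{\hat Q(A_\ell)}{\hat\sigma_m^2}-n\sum_{k=\ell+1}^m\alpha_k^2-\sum_{k=2}^m(1+\beta_k)\prec\varepsilon(m+\tau).
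$$

*Proof. Step 1: the filter is close to a difference.* Let $R_k=A_k-(1-z)$, and let $|\cdot|_1$ denote the sum of the absolute values of the coefficients. By (1),
$$
R_\ell=(1-\rho)z-\sum_{k=2}^\ell\alpha_k(z^k-z^{k-1})-\sum_{k=2}^\ell\alpha_kz^kR_{k-1}(1/z).
$$
Since $\alpha_k$ is nonincreasing, the first sum has norm at most $2\alpha_2$. Gronwall's inequality gives
$$
|R_\ell|_1\le(1-\rho+2\alpha_2)\exp\Big(\sum_{k\ge2}\alpha_k\Big)\lesssim\delta .
$$

*Step 2: a nearly orthonormal basis.* Let $\psi_k=z^kA_1/\sigma_1$ for $1\le k<m$, and let $\psi_m=z^m$. These form a basis of $V_m$ that is orthonormal for the weight $f_1$. By (9), their Gram matrix $G$ under $Q$ has eigenvalues bounded away from zero and infinity. Its diagonal entries are $1$. For distinct $j,k<m$,
$$
G_{jk}=\sigma_1^{-2}\int(\lambda-\rho)(1-\rho\lambda)\lambda^{|j-k|-1}d\mu\lesssim\delta e^{-\delta|j-k|},
$$
$$
G_{km}=\sigma_1^{-1}\int(\lambda-\rho)\lambda^{m-k-1}d\mu\lesssim\sqrt\delta\,e^{-\delta(m-k)}.
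$$
Thus $G^{-1}-I$ has squared Frobenius norm $O(1+m\delta)$. Its trace norm is therefore $O(\sqrt{m(1+m\delta)})=O(\varepsilon(m+\tau))$. Applying Lemma 5 to its eigenvectors gives
$$
n\,r^T(G^{-1}-I)r\lesssim\varepsilon(m+\tau). \tag{13}
$$

*Step 3: the score.* Let $w_k=Q(A_\ell,\psi_k)/\sigma_1$, and define $\hat w$ and $\hat G$ from $\hat Q$ in the same way. Minimizing over $A_\ell+V_m$ gives
$$
\sigma_\ell^2-\sigma_m^2=\sigma_1^2\,w^TG^{-1}w,\qquad\hat Q(A_\ell)-\hat\sigma_m^2=\sigma_1^2\,\hat w^T\hat G^{-1}\hat w. \tag{14}
$$
Since $\sigma_k^2/\sigma_1^2=1+O(\delta)$ for all $k\ge1$,
$$
n\,w^TG^{-1}w=n\sum_{k=\ell+1}^m\alpha_k^2+O(1)=O(\tau).
$$
Lemma 5 then gives $n\,w^TG^{-1}r\lesssim\sqrt\tau\le\varepsilon\tau$.

Write $\hat w=w+r+r'$. Expand $A_\ell=(1-z)+R_\ell$ and $A_1=(1-z)+(1-\rho)z$. Step 1 and Lemma 4 give $r_k'\lesssim\varepsilon/\sqrt n$ for $k<m$, and $r_m'\lesssim1/\sqrt n$. Hence $n|r'|^2\lesssim\varepsilon^2(m+\tau)$, while $n|w+r|^2\lesssim m+\tau$. Combining these bounds with (13) and Lemma 5,
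$$
n\,\hat w^TG^{-1}\hat w-n\sum_{k=\ell+1}^m\alpha_k^2-\sum_{k=2}^m(1+\beta_k)\lesssim\varepsilon(m+\tau).
$$

By Lemma 3, replacing $G$ by $\hat G$ causes a relative error $\prec\varepsilon$, and $\hat Q(A_\ell)/\sigma_1^2-1\prec\varepsilon$. By (14), the same expansion therefore holds for $ny$, where $y=1-\hat\sigma_m^2/\hat Q(A_\ell)$. In particular, $y\prec(m+\tau)/n\le2\varepsilon^2$. The lemma follows from $-\log(1-y)=y+O(y^2)$. ∎

**Proof of Theorem 3.** By Lemma 3 and $\sigma_1^2\to0$, we have $\hat m\ge1$ with probability tending to one. By passing to subsequences, it suffices to treat two cases.

*Case 1: $n=O(\tau^2)$.* By (8), Lemma 6 applies with $\ell=1$. Put $x_k=n\alpha_k^2+\beta_k$ and $\Lambda(m)=\sum_{k=2}^m(x_k-1)$. Then, for $1\le m\le K$,
$$
\mathrm{AIC}(m)-\mathrm{AIC}(m_*)-[\Lambda(m_*)-\Lambda(m)]\prec\varepsilon(m+m_*+\tau).
$$
By (8) and (11), $x_2=O(1)$ and $x_{k+1}\le e^{-\delta}x_k$. Hence $m_*=O(\tau)$. Within the range $2,\dots,K$, we also have $x_{m_*+1+i}\le e^{-\delta i}$ and $x_{m_*-i}\ge e^{\delta i}$ for $i\ge0$. It follows that
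$$
\Lambda(m_*)-\Lambda(m)\ge\sum_{i=0}^{|m-m_*|-1}(1-e^{-\delta i}).
$$
For fixed $\zeta>0$ and $|m-m_*|\ge\zeta\tau$, the right side is at least $c_\zeta(m+m_*+\tau)$ with $c_\zeta>0$. Therefore $\hat m=m_*+o_p(\tau)$.

Since $\alpha_k\lesssim\delta$ for $k\ge2$, this gives $e_{\hat m}-e_{m_*}\xrightarrow{p}0$. Lemma 3 and (10) give both limits.

*Case 2: $n/\tau^2\to\infty$.* Choose integers $L$ with $L/\tau\to\infty$ and $L/\sqrt n\to0$, and let $j=\min(\hat m+L,K)$. From $\mathrm{AIC}(\hat m)\le\mathrm{AIC}(j)$ and (1),
$$
n\sum_{\hat m<k\le j}\hat\alpha_k^2\le2L,\qquad\text{so}\qquad\sum_{\hat m<k\le j}|\hat\alpha_k|\le L\sqrt{2/n}\to0 .
$$
Lemmas 1 and 3 give $\hat\Sigma/\Sigma_j\xrightarrow{p}1$.

Either $j=K$ or $j\ge L$, so $0\le e_j-e_K\le e_L\to0$. Either $m_*=K$ or $\alpha_{m_*+1}<n^{-1/2}$, so (8) gives $0\le e_{m_*}-e_K\lesssim\tau/\sqrt n\to0$. Hence $\hat\Sigma/\Sigma_{m_*}\xrightarrow{p}1$. By Lemma 3, also $e_{\hat m}-e_{m_*}\xrightarrow{p}0$.

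To treat $\hat\kappa$, we need an upper bound on $\hat m$. Let $\ell=\lceil\tau\log n\rceil$. If $K\ge2\ell$, Lemma 6 applies with this $\ell$. Together with (8) and (11), it gives
$$
\mathrm{AIC}(m)-\mathrm{AIC}(\ell)=m-\ell+o_p(m)\quad\text{uniformly for }2\ell\le m\le K .
$$
So, for any $K$, $\hat m\le2\ell$ with probability tending to one. Lemma 3 and (10) give $\hat\kappa/\kappa_{m_*}\xrightarrow{p}1$. ∎

**Proof of Corollary 1.** By Theorem 3, (2) and (10), each of the first two statements in (a) is equivalent to $e_{m_*}\to0$. By (8), $e_{m_*}\lesssim\tau/\sqrt n+e^{-K/\tau}$. So the third statement implies the other two.

If the third statement fails, then $m_*=O(\tau)$ along a subsequence. The hypothesis of (a) bounds $T=\sum_{k\ge2}\alpha_k$ away from zero. By Theorem 2, $\nu(dt)/(T(1-t))$ is a probability measure with mean $1-\alpha_2/T$. Jensen's inequality gives
$$
e_m\ge2\sum_{k>m}\alpha_k=2\int\frac{t^{m-1}}{1-t}\,\nu(dt)\ge2T(1-\alpha_2/T)^{m-1}.
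$$
Since $\alpha_2\lesssim1/\tau$, the quantity $e_{m_*}$ stays away from zero along the subsequence. This proves (a).

Under (b), either $K=o(\tau)$ or $n\alpha_2^2+\beta_2\le1+o(1)$. In both cases $m_*=o(\tau)$, so $e_1-e_{m_*}\to0$. Apply Theorem 3 and (10). ∎

**Proof of Corollary 2.** By Lemma 3 and (9), $\tilde m\asymp\tau\log n$ with probability tending to one. Apply Lemma 3 with $N=\lceil\tau\log^2n\rceil$, and then (8) and (10). ∎

**Proof of Proposition 1.** Corollary 1 covers $c=\infty$, so let $c<\infty$. When $\mu$ has two atoms, $s_0$ is a Möbius function of $z$. By (4), $s_m(z)=\alpha_{m+1}/(1-c_mz)$ for $m\ge1$, where
$$
c_{m+1}=\frac{c_m}{1-\alpha_{m+1}^2},\qquad\alpha_{m+2}=c_{m+1}\alpha_{m+1}.
$$
By (6), $\alpha_{m+1}/(1-c_m)=\tanh(e_m/2)$. With (3), this gives $c_1\to1$. Since $c_1\le c_m\le1$, we have $c_m\to1$ uniformly in $m$.

The recursion preserves $\omega=((1-c_m)^2-\alpha_{m+1}^2)/c_m$. Hence $\sinh^2(e_m/2)=\alpha_{m+1}^2/(\omega c_m)$. By (3), $\sinh(e_1/2)\to a_0/\sqrt\chi$. Comparing with $m=1$ gives, uniformly in $m\ge1$,
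$$
\sinh(e_m/2)=(1+o(1))\,\tau\alpha_{m+1}/\sqrt\chi .
$$

For large $n$ we have $m_*<K$, so $\alpha_{m_*+1}\le\min(\alpha_2,n^{-1/2})$. Either $m_*=1$, or
$$
\alpha_{m_*+1}=c_{m_*}\alpha_{m_*}\ge c_1\sqrt{(1-\beta_2)/n}.
$$
Hence $\tau\alpha_{m_*+1}\to\min(a_0,c^{-1/2})$, and Theorem 3 completes the proof. ∎
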